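\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\E{\mathrm{E}}
\def\P{\mathrm{P}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\cC{\mathcal{C}}
\title{\bf The Computational Cost of Subgroup Testing in Change-plane Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The weighted average of squared score test (WAST) detects subgroups without searching over change planes. We determine what avoiding this search costs in quantile regression with $q$ Gaussian covariates and a scalar or functional response. Suppose that the effect size, the subgroup proportions and the error density near the quantile are at least $\eps$. Exhaustive search then needs $q\,\mathrm{poly}(1/\eps)$ subjects. We prove that the WAST needs at most $q^{C\sqrt{\log(1/\eps)}}\,\mathrm{poly}(1/\eps)$, under arbitrary dependence along the curve. We also prove that $\eps q^{c\sqrt{\log(1/\eps)}}$ subjects are necessary for every U-statistic of order up to $q^{1/4}$ and for every efficient statistical query procedure. Hence the exponent of the WAST is optimal up to a constant, and no fixed power of $q$ suffices. An unbounded exponent persists for two equally large subgroups with unit slopes, although the same model for the mean is easy to detect. For factorial designs, a standard cryptographic assumption extends the barrier to all polynomial-time tests.
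\end{abstract}

\section{Introduction}
A change-plane model describes a heterogeneous population by two regression laws, one on each side of an unknown hyperplane. Seo and Linton (2007) developed its estimation theory for the conditional mean, and Zhang et al. (2022) treated conditional quantiles. Guan et al. (2025) carried the quantile model over to functional responses. Its appeal is that the errors may be skewed, heavy-tailed, heteroscedastic and dependent along the curve.

Before estimating a plane, one has to decide whether there is one. Fan et al. (2017) and Huang et al. (2021) maximize a test statistic over all planes, which is infeasible with many covariates. Liu et al. (2024) replaced the maximum by an average with a closed form, the weighted average of squared score test statistic (WAST), and Guan et al. (2025) adapted it to curves. The limit theory in both papers keeps the number of covariates fixed. It therefore leaves open the question that motivates the statistic: with many covariates, how many subjects does it cost to avoid the search, and could another inexpensive test do much better?

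We answer this question for the model of Guan et al. (2025), with one covariate vector $x=(1,X^T)^T\in\R^{q+1}$ used for both regression and grouping:
\begin{equation}\label{model}
\P\{y(s_j)\le f_j(x)\mid x\}=\tau,\qquad f_j(x)=x^T\beta(s_j)+x^T\theta(s_j)I(x^T\psi\ge0),\quad j=1,\dots,m.
\end{equation}
The quantile restriction creates an obstacle that mean regression does not have. After a model without subgroups is fitted, (\ref{model}) determines the sign of the conditional mean of the quantile score, but not its size. When the subgroups have different slopes, no polynomial reproduces this sign pattern. Heteroscedastic errors can then make the score orthogonal to every polynomial of low degree.

Computational barriers are known for related problems. Fan et al. (2018) found polynomial gaps for sparse mixtures of regressions. Compton and Schramm (2026) and Diakonikolas et al. (2026) gave statistical query bounds for linear regression with heteroscedastic or contaminated responses. The closest results concern classification. Diakonikolas et al. (2022) used duality to prove quasi-polynomial bounds for a Gaussian halfspace with Massart noise, and Diakonikolas et al. (2025b) bounded correlational queries for intersections of two halfspaces. These results do not cover (\ref{model}), where the quantile restriction is an equality at every $x$ and the analyst sees the whole response.

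Our proofs borrow several tools. We hide a low-dimensional model by matching moments, following Diakonikolas et al. (2017); versions for regression are due to Damian et al. (2024) and Diakonikolas et al. (2025a). We also use the polynomials of Newman (1964) and Beigel et al. (1995), and the sign-representation bounds of Minsky and Papert (1969) and Sherstov (2013).

This paper makes three contributions. First, we give a finite-sample power guarantee for the WAST, with a sample size of order $q^{C\sqrt{\log(1/\eps)}}$ at signal strength $\eps$. Second, we prove a matching lower bound for two broad classes of inexpensive procedures. Exhaustive search needs a sample size only linear in $q$, so the gap exceeds every fixed polynomial. We also show that balanced subgroups can be hard both to detect and to identify. Third, we give a reduction that applies to all polynomial-time tests. To our knowledge, these are the first computational lower bounds for this model.

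Section 2 gives the upper bounds, Section 3 the lower bounds, and Section 4 concludes. The proofs are in the Supplementary Material at the end.

\section{Subgroup testing}
Fix $\tau\in(0,1)$ and a level $\alpha\in(0,1/2)$. The positive constants $c,C,c_0,C_0,\eps_0,q_0$ depend only on $\tau$ and $\alpha$, and $c,C$ may change from line to line. We observe $n$ independent subjects from (\ref{model}). Each $y(s_j)$ has a conditional density given $x$, and the joint law along the curve is unrestricted. The null hypothesis is
\[
H_0:\ \theta(s_j)=0\quad\text{for all } j.
\]
For $b\in\R^{q+1}$, let $\xi_{ij}(b)=\tau-I\{y_i(s_j)\le x_i^Tb\}$ and $r_j(b,x)=\E\{\xi_{ij}(b)\mid x_i=x\}$. The distance from $H_0$ is measured by
\[
\Delta=\frac1m\sum_{j=1}^m\inf_b\E|r_j(b,x)|.
\]

\begin{assumption}
$X\sim N(0,I_q)$ with $q\ge3$.
\end{assumption}

\begin{assumption}
For some $\eps\in(0,1/2]$:
\begin{enumerate}[(i)]
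\item $\eps\le\P(x^T\psi\ge0)\le1-\eps$;
\item $\|\theta(s_j)\|\ge\eps$ for at least $\eps m$ indices $j$;
\item the conditional density of each error $y(s_j)-f_j(x)$ is at least $\eps$ on $[-1,1]$.
\end{enumerate}
\end{assumption}

Assumption 2 quantifies the usual conditions: both subgroups are present, they differ, and the quantile is identified. Let $\mathcal A(\eps)$ be the class of laws satisfying (\ref{model}) and Assumptions 1 and 2.

\subsection{Exhaustive search}
As a benchmark, let $A$ range over intersections of two open or closed halfspaces, and define
\[
M_n=\frac1m\sum_{j=1}^m\inf_b\sup_A\Big|\frac1n\sum_{i=1}^n\xi_{ij}(b)I(x_i\in A)\Big|.
\]

\begin{theorem}\label{th1}
For any covariate distribution, the test that rejects when $M_n>C_0(q/n)^{1/2}$ has size at most $\alpha$, and power at least $1-\alpha$ if $n\ge Cq/\Delta^2$. On $\mathcal A(\eps)$ we have $\Delta\ge c\eps^5$, so $n\ge Cq\eps^{-10}$ suffices.
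\end{theorem}

\subsection{Weighted average of squared score statistic}
Let $\hat\beta_j$ be an ordinary regression quantile of $y(s_j)$ on $x$, and let $\varrho_{il}=x_i^Tx_l/(\|x_i\|\|x_l\|)$. The WAST statistic is
\begin{equation}\label{wast}
T_n=\frac1{mn(n-1)}\sum_{j=1}^m\sum_{i\ne l}\Big(\frac14+\frac{\arcsin\varrho_{il}}{2\pi}\Big)x_i^Tx_l\,\xi_{ij}(\hat\beta_j)\xi_{lj}(\hat\beta_j).
\end{equation}
This is the statistic of Guan et al. (2025) with an unpenalized null fit. It can be computed in time polynomial in $n$, $m$ and $q$.

\begin{theorem}\label{th2}
Suppose that Assumption 1 holds and $n\ge q^2$. The test that rejects when $T_n>C_0(q^2/n)^{1/4}$ has size at most $\alpha$. Its power is at least $1-\alpha$ throughout $\mathcal A(\eps)$ if
\begin{equation}\label{upper}
n\ge\eps^{-C}q^{C\sqrt{\log(1/\eps)}}.
\end{equation}
\end{theorem}

\begin{remark}
The test does not use $\eps$, and (\ref{upper}) does not involve $m$ or the dependence along the curve. The power bound holds for any estimators $\hat\beta_j$, including penalized ones, and for any smaller critical value.
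\end{remark}

\section{Computational limits}
We consider two classes of procedures. A statistic has \emph{order} $D$ if it is a sum of functions, each square integrable under the null law and depending on at most $D$ subjects. The functions are otherwise arbitrary. This is the samplewise degree of Brennan et al. (2021). The class contains all square-integrable U-statistics of order $D$ and polynomials of degree $D$. For fixed null coefficients, (\ref{wast}) has order two under any choice of weight.

A \emph{query procedure with sample size $n$} (Kearns, 1998; Feldman et al., 2017) adaptively chooses functions $\phi$ of one subject's data, with $|\phi|\le\bar\phi(x)$ and $\E\bar\phi^2\le1$. For each it receives a number within $n^{-1/2}$ of $\E\phi$, and its guarantees must hold for all such answers. This models methods that use the data through sample averages, such as moment and gradient methods.

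\subsection{Lower bounds for Gaussian covariates}
Let $\zeta(s_1),\dots,\zeta(s_m)$ be any prescribed process whose values share one marginal law on $[-1,1]$. Our hard instances have the random-effect form
\begin{equation}\label{curve}
y(s_j)=Y+\zeta(s_j),\qquad \zeta\text{ independent of }(X,Y).
\end{equation}
They are indexed by a $q\times3$ matrix $V=(v_1,v_2,v_3)$ with orthonormal columns, which we draw uniformly at random.

\begin{theorem}\label{th3}
Let $q\ge q_0$ and $\exp\{-(\log q)^2\}\le\eps\le\eps_0$, and put $K=\lfloor c_0\{\log(1/\eps)\}^{1/2}\rfloor$. For every $m$ and $\zeta$ there are laws $P_V\in\mathcal A(\eps)$ and a null law $P_0$ satisfying Assumption 1, all of the form (\ref{curve}), such that the following hold whenever
\[
n\le\delta\,\eps\,q^{K/4},\qquad 0<\delta\le1/2.
\]
\begin{enumerate}[(i)]
\item Every statistic $F$ of order at most $q^{1/4}$ satisfies
\[
|\E_V\E_{P_V}F-\E_{P_0}F|^2\le2\delta\,\mathrm{Var}_{P_0}(F).
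\]
\item Consider a query procedure that makes at most $e^{\sqrt q/40}$ queries. With probability at least $1-e^{-\sqrt q/40}$, the exact expectations under $P_0$ are admissible answers under $P_V$ to all its queries. Thus it cannot have size at most $\alpha$ and power at least $1-\alpha$.
\end{enumerate}
\end{theorem}

\begin{remark}
For small fixed $\eps$ and large $q$, both (\ref{upper}) and Theorem \ref{th3} have the form $q^{\Theta(\sqrt{\log(1/\eps)})}$, while exhaustive search needs $O(q)$ subjects. At $\eps=1/q$, search needs polynomially many subjects and the two bounds equal $q^{\Theta(\sqrt{\log q})}$. Below the range of $\eps$ in Theorem \ref{th3}, the bound (\ref{upper}) is polynomial in $1/\eps$.
\end{remark}

\begin{remark}\label{remq}
The bounds also match within the query model. Suppose that the null coefficients and error densities are bounded by $1/\eps$, as they are under $P_0$. Then the WAST has a query version that succeeds under (\ref{upper}), with a number of queries polynomial in $m$ and in that bound; see Section A.2.
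\end{remark}

\subsection{Identification of balanced subgroups}
The alternatives in Theorem \ref{th3} have one small subgroup with a steep slope. Neither feature is needed for an unbounded exponent. The \emph{accuracy} of a classifier is the probability that it assigns a new subject to the right subgroup, maximized over the two labelings.

\begin{theorem}\label{th4}
With $K=\lfloor c_0\{\log(1/\eps)\}^{1/3}\rfloor$, Theorem \ref{th3} holds for laws $P_V$ whose quantile function is
\begin{equation}\label{bal}
f_j(x)=v_2^TX\,I(v_1^TX\ge0)+v_3^TX\,I(v_1^TX<0).
\end{equation}
Moreover, there are admissible answers under which a classifier produced by any procedure in part (ii) has expected accuracy at most $1/2+q^{-1/4}$.
\end{theorem}

\begin{remark}
If (\ref{bal}) is instead the conditional mean, then
\[
\E\{y(XX^T-I_q)\}=(2\pi)^{-1/2}\{v_1(v_2-v_3)^T+(v_2-v_3)v_1^T\}.
\]
This matrix vanishes when the mean is linear. With bounded coefficients and conditional variances, its sample version detects the plane from $O(q^2)$ subjects under any heteroscedasticity. The barrier therefore comes from modeling a quantile.
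\end{remark}

\subsection{Lower bound for all polynomial-time tests}
A restriction on all efficient tests requires a hardness assumption. Let $p$ be prime and let $z\in\mathbb F_p^N$ be a uniform secret. A \emph{noisy equation} of arity $k_0$ has independent uniform indices $i_1,\dots,i_{k_0}\in\{1,\dots,N\}$ and independent uniform nonzero coefficients $a_1,\dots,a_{k_0}$. Its right side is $\sum_la_lz_{i_l}$ with probability $1-\nu$, and is uniform otherwise.

\begin{assumption}
For all fixed $k_0\ge3$, $p$ and $\nu\in(0,1)$, no randomized polynomial-time algorithm distinguishes $N^{k_0/4}$ independent noisy equations from equations with uniform right sides, with advantage bounded away from zero for all large $N$.
\end{assumption}

This is a form of the sparse learning-parity-with-noise assumption (Alekhnovich, 2003; Dao et al., 2023; Bangachev et al., 2024). Daniely (2016) used a related assumption to prove hardness of learning halfspaces.

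\begin{theorem}\label{th5}
Suppose that Assumption 3 holds. For every $a>0$ there are $k$ and $\eps>0$ with the following property. Let $m=1$, and let $X$ consist of the $q$ level indicators of $k$ independent uniform factors with equally many levels. No polynomial-time test based on $n\le q^a$ subjects has, for all large $q$, size at most $\alpha$ and power at least $1-\alpha$ against every law (\ref{model}) with $\Delta\ge\eps$.
\end{theorem}

By Theorem \ref{th1}, exhaustive search solves the same problem with $Cq/\eps^2$ subjects. Unlike those in Theorems \ref{th3} and \ref{th4}, the alternatives used here do not satisfy Assumption 2(iii).

\section{Conclusion}
In change-plane quantile regression, avoiding the search over planes raises the worst-case sample size from order $q$ to $q^{\Theta(\sqrt{\log(1/\eps)})}$. The WAST attains this exponent, and neither a different weight nor a U-statistic of moderately higher order improves its order of magnitude.

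The Gaussian lower bounds concern two classes of procedures, not all algorithms, and the constants in the exponents are not matched. They use many regression covariates and multimodal errors whose density is low at the quantile. Two questions remain. One is the exact exponent for model (\ref{bal}), which we place between the orders $\{\log(1/\eps)\}^{1/3}$ and $\{\log(1/\eps)\}^{1/2}$. The other is which restrictions on the errors restore a fixed exponent.

\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We omit $j$ when one location is considered. For a given $b$, put $a_0=\psi$, $a_1=\beta+\theta-b$ and $a_2=\beta-b$. By (\ref{model}),
\begin{equation}\label{sign}
r\,x^Ta_1\ge0\ \text{ on }\{x^Ta_0\ge0\},\qquad r\,x^Ta_2\ge0\ \text{ on }\{x^Ta_0<0\},
\end{equation}
and $r=0$ where the relevant linear form vanishes. Assumption 2(iii) gives $|r|\ge\eps\min(1,|f-x^Tb|)$. Under Assumption 1, every unit vector $a$ satisfies
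\begin{equation}\label{anti}
\P(|x^Ta|\le t)\le Ct .
\end{equation}

\subsection*{A.1 Proof of Theorem \ref{th1}}
Let $Z_j$ be the supremum over $b$ and $A$ of the absolute difference between $n^{-1}\sum_i\xi_{ij}(b)I(x_i\in A)$ and its mean, and let $Z=m^{-1}\sum_jZ_j$. The sets $A$ and $A\cap\{y\le x^Tb\}$ form classes of VC dimension $O(q)$. Hence $\E Z\le C(q/n)^{1/2}$ by the maximal inequality of van der Vaart and Wellner (1996, Theorem 2.14.1).

Under $H_0$, the choice $b=\beta(s_j)$ gives $M_n\le Z$. In general, (\ref{sign}) partitions the space into four sets $A$ on which $r$ has constant sign, so $M_n\ge\Delta/4-Z$. Markov's inequality gives the size and the power.

If $\|\theta\|\ge\eps$, one of $a_1,a_2$ has norm at least $\eps/2$. By (\ref{anti}), $|f-x^Tb|\ge c\eps^2$ on a part of the corresponding subgroup of probability at least $\eps/2$. Thus $\E|r|\ge c\eps^4$ at no fewer than $\eps m$ locations. \qed

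\subsection*{A.2 Proof of Theorem \ref{th2}}
Define $S_n(b,\gamma)=n^{-1}\sum_i\xi_i(b)x_iI(x_i^T\gamma\ge0)$, with mean $S(b,\gamma)$. Let $\mu(b)=\E_\gamma\|S(b,\gamma)\|^2$, where $\gamma\sim N(0,I_{q+1})$. The coordinates of $x$ are orthonormal, so Bessel's inequality gives
\begin{equation}\label{bessel}
\|S(b,\gamma)\|^2\le\E r^2\le\E|r|\le1 .
\end{equation}
The weight in (\ref{wast}) equals $\P_\gamma(x_i^T\gamma\ge0,\,x_l^T\gamma\ge0)$.

\begin{lemma}\label{lem1}
Let $K=\lceil C_1\{\log(1/\eps)\}^{1/2}\rceil$ for a large constant $C_1$. On $\mathcal A(\eps)$, at each location with $\|\theta\|\ge\eps$, we have $\inf_b\mu(b)\ge\mu_*:=\eps^C(q+1)^{-6K}$.
\end{lemma}

\begin{proof}
\emph{Step 1: a polynomial with nearly the sign of $r$.} Put $t_l=x^Ta_l/(4K\|a_l\|)$ for $l=0,1,2$. If $a_l=0$, replace it by any unit vector; then (\ref{sign}) still holds. Define
\[
N(t)=\prod_{l=1}^K(t+2^{-l})^2,\qquad N_\pm(t)=N(t)\pm N(-t),
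\]
\[
H=N(t_0)N_-(t_1)N_+(t_2)+N(-t_0)N_+(t_1)N_-(t_2).
\]
Then $H$ has degree at most $6K$. Its absolute coefficients sum to at most $C$, because $N(1)\le e^2$.

For $2^{-K}\le t\le1$, one of the ratios $|2^{-l}-t|/(2^{-l}+t)$ is at most $1/3$ and the rest are at most one. So $N(-t)\le N(t)/9$ and $N_-(t)\ge\frac45N_+(t)$. Also $|N_-|\le N_+$ and $N(|t|)\ge t^{2K}$ everywhere. Since $\frac45-\frac19>\frac12$, (\ref{sign}) gives
\begin{equation}\label{good}
rH\ge\tfrac12|r|\,|t_0t_1t_2|^{2K}\qquad\text{if all }|t_l|\in[2^{-K},1].
\end{equation}
For $|t|\le2^{-K}$ we have $N(t)\le\prod_l4^{1-l}=2^{K-K^2}$. Hence $|H|\le C2^{K-K^2}$ if $\max_l|t_l|\le1$ and $\min_l|t_l|<2^{-K}$. Finally, $\P(\max_l|t_l|>1)\le6e^{-4K^2}$.

\emph{Step 2: its correlation with $r$.} Let $\omega=\{\|x\|^2/(q+1)\}^{(1-6K)/2}$. We have $\E\{(q+1)/\|x\|^2\}^l\le(5l)^l$ for integers $l\ge1$. This is immediate if $q\le4l$, and otherwise follows from $\E\|X\|^{-2l}\le(2/q)^l$. So $\|\omega\|_4\le(CK)^{3K}$, and Gaussian moments give the same bound for $\|H\|_4$. By Step 1 and H\"older's inequality,
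\[
\E(rH\omega)_-\le(CK)^{6K}2^{-K^2}.
\]

For the positive part, take a subgroup whose vector $a_1$ or $a_2$ has norm at least $\eps/2$. Up to its boundary it is $\{u^TX\ge h\}$, with $\|u\|=1$ and $h\le\{2\log(1/\eps)\}^{1/2}\le K$. Let $X'$ be the projection of $X$ on a three-dimensional subspace containing the slope parts of $a_0,a_1,a_2$. The unit ball of this subspace centered at $(h_++1)u$ lies in the subgroup and within distance $K+2$ of the origin. On this ball, $X'$ has density at least $c\eps^2$ and all $|t_l|\le1$.

Consider an affine form with unit coefficient vector. If its slope has norm at most $1/(4K+8)$, its modulus exceeds $1/2$ on the ball. Otherwise its modulus exceeds $c/K$ outside a quarter of the ball's volume. Independently of $X'$, $\|X-X'\|^2\le2q$ with probability at least $1/2$. Thus, with probability at least $c\eps^2$,
\[
c/K^2\le|t_l|\le1\ \ (l=0,1,2),\qquad|r|\ge c\eps^2/K,\qquad\omega\ge(CK)^{-6K}.
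\]
For large $C_1$ we have $c/K^2\ge2^{-K}$, so (\ref{good}) gives $\E(rH\omega)_+\ge\eps^4(CK)^{-20K}$. For large $C_1$ we also have $2^{-K^2/2}\le\eps^4$ and $2^{-K^2/2}(CK)^{26K}\le1/2$. Hence $\E(rH\omega)\ge\eps^C$.

\emph{Step 3: the kernel detects $H$.} Write $\varrho\arcsin(\varrho)/(2\pi)=\sum_{k\ge1}d_k\varrho^{2k}$, where $d_k\ge c/k^2$ and $\sum_kd_k<\infty$. Expanding the kernel gives
\[
\mu(b)=\tfrac14\|\E(rx)\|^2+\sum_{k\ge1}d_k\big\|\E(r\|x\|^{1-2k}x^{\otimes2k})\big\|^2 .
\]
Pad each monomial of $H$ with the constant coordinate of $x$. This writes $H=\langle\mathcal T,x^{\otimes6K}\rangle$ for a tensor with $\|\mathcal T\|\le C$. The term $k=3K$ and the Cauchy--Schwarz inequality yield $\mu(b)\ge cK^{-2}(q+1)^{1-6K}\{\E(rH\omega)\}^2$.
\end{proof}

\noindent\emph{Uniform approximation.} Let $T_n(b)$ be the statistic at one location, with $b$ in place of $\hat\beta$. Then
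\[
n^2\E_\gamma\|S_n(b,\gamma)\|^2=n(n-1)T_n(b)+\tfrac12\sum_i\xi_i(b)^2\|x_i\|^2 .
\]
Put $Z=\sup_{b,\gamma}\|S_n-S\|$. Apply the maximal inequality of Section A.1 to each coordinate, with the modulus of that coordinate of $x$ as envelope. This gives $\E Z^2\le Cq^2/n$. Together with (\ref{bessel}), for $n\ge q^2$,
\begin{equation}\label{unif}
\E\sup_b|T_n(b)-\mu(b)|\le Cq/\sqrt n .
\end{equation}

\noindent\emph{Size.} Almost surely, at most $q+1$ residuals of the fit vanish. The subgradient condition for $\hat\beta$ therefore gives $\|S_n(\hat\beta,0)\|\le n^{-1}\{(q+1)\sum_i\|x_i\|^2\}^{1/2}$. So $G=\|S(\hat\beta,0)\|$ satisfies $\E G\le Cq/\sqrt n$.

Hold $\hat\beta$ fixed, and let $a$ be the unit vector along $\beta-\hat\beta$; if $\hat\beta=\beta$, then $r=0$. Under $H_0$ we have $r\,x^Ta\ge0$, so $\E(|r||x^Ta|)\le G$. By (\ref{anti}), $\E|r|\le Ct+G/t$ for every $t>0$. Hence $\mu(\hat\beta)\le C\sqrt G$ by (\ref{bessel}). Using (\ref{unif}) and averaging over locations gives $\E|T_n|\le C(q^2/n)^{1/4}$. Markov's inequality bounds the size.

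\smallskip\noindent\emph{Power.} Since $\mu\ge0$ at every location, Lemma \ref{lem1} and (\ref{unif}) give $T_n\ge\eps\mu_*-Cq/\sqrt n$ with probability at least $1-\alpha$. Under (\ref{upper}), this exceeds the critical value. \qed

\smallskip\noindent\emph{Proof of Remark \ref{remq}.} Each coordinate of $S(b,\gamma)$ is the mean of an admissible query. Under (\ref{upper}), $S$ is thus available with error at most $\eps^2\mu_*/32$. At each location start from $b=0$, and repeatedly add $\eps\mu_*/16$ times the estimate of $S(b,0)$.

Under a null with the stated bounds, $(\beta-b)^TS(b,0)\ge\eps\E r^2\ge\eps\mu(b)$. As long as $\mu(b)\ge\mu_*/2$, each step therefore reduces $\|\beta-b\|^2$ by at least $(\eps\mu_*)^2/64$. Some iterate among the first $1+\lceil64\eps^{-4}\mu_*^{-2}\rceil$ must have $\mu(b)<\mu_*/2$. Estimate $\mu$ at all these iterates to within $\mu_*/8$ by sampling $\gamma$. Reject if, at some location, all estimates exceed $3\mu_*/4$. Lemma \ref{lem1} gives the power. \qed

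\subsection*{A.3 Proofs of Theorems \ref{th3} and \ref{th4}}
Let $W\sim N(0,I_3)$, and let $\|\cdot\|_2$ be the norm of $L^2(W)$. Fix $K\ge1$. Choose $U=C\sqrt K\ge1$ such that $\Omega=[-U,U]^3$ satisfies $\P(W\notin\Omega)\le9^{-K}/16$, and put $L=U+4$.

Sherstov (2013; Theorem 1.10 of the arXiv version) proved that a polynomial whose sign represents the conjunction of two majority functions, each on $N$ bits, has degree $\Omega(\log N)$. Choose an odd $N\le e^{CK}$ for which this degree exceeds $K$. We treat two cases, indexed by $d$:
\begin{align*}
d=2:&\quad f(w)=4NLw_2\,I(w_1\ge L)+w_3\,I(w_1<L),\\
d=3:&\quad f(w)=w_2\,I(w_1\ge0)+w_3\,I(w_1<0).
\end{align*}
In both cases $|f|\le U$ on $\Omega$ and $|f(w)|\le e^{CK}\|w\|$. Put $\sigma=\mathrm{sign}(f)$ and $S=\{w\in[-2L,2L]^3:|f(w)|\ge L\}$. Let $S_\pm=S\cap\{\sigma=\pm1\}$.

\begin{lemma}\label{lem2}
Every polynomial $H$ of degree at most $K$ satisfies $\E\{(\sigma H)_+I_S\}\ge\kappa\|H\|_2$, where $\kappa=\exp(-CK^d)$.
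\end{lemma}

\begin{proof}
The density of $W$ is at least $e^{-CK}$ on $S$, so it suffices to bound $\int_S(\sigma H)_+\,dw$. Let $J$ be a box in at most three dimensions, with center $w_0$ and shortest side $\rho$. Expanding in Legendre polynomials on $J$ gives
\begin{equation}\label{extra}
|H(w)|\le C^K(1+\|w-w_0\|_\infty/\rho)^K\,|J|^{-1}\textstyle\int_J|H|\quad\text{for all }w .
\end{equation}

\emph{Case $d=2$.} Consider the points $t=(L+a/(2N),\,b/(2N),\,L)$, with $a,b$ odd integers in $[-N,N]$. Let $J=[-1/(4N),1/(4N)]^2\times[0,1]$. Each box $t+J$ lies in $S$. On it, $\sigma$ has a constant value $\sigma_t$, which is $-1$ exactly when $a>0>b$.

No polynomial of degree at most $K$ has these signs at all the points $t$. Otherwise, substituting sums of $N$ signs for $a$ and $-b$ would contradict the choice of $N$. By Gordan's theorem of the alternative, there is a probability vector $(\lambda_t)$ with $\sum_t\lambda_t\sigma_tH(t)=0$ for all such polynomials. Apply this to $H(\cdot+h)$ and integrate over $h\in J$:
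\[
\int_S(\sigma H)_+\ge\sum_t\lambda_t\int_{t+J}(\sigma H)_+=\frac12\sum_t\lambda_t\int_{t+J}|H|\ge e^{-CK^2}\|H\|_2 .
\]
The last step uses (\ref{extra}) with $\rho=1/(2N)\ge e^{-CK}$.

\emph{Case $d=3$.} Write $H=\sum_{i=0}^Kw_1^iH_i(w_2,w_3)$, and let $H_e,H_o$ be its even and odd parts in $w_1$. Put $A_\pm=[L,2L]\times(\pm[L,2L])$. Let $0<u\le1$. At $w_1=\pm u$, the sign $\sigma$ equals $1$ over $A_+$ and $\mathrm{sign}(w_1)$ over $A_-$. The sum of $(\sigma H)_+$ at $w_1=u$ and $w_1=-u$ is therefore at least $|H_o|-|H_e|$ over $A_+$, and at least $|H_e|-|H_o|$ over $A_-$.

Let $n_i=\int_{A_+\cup A_-}|H_i|$. By (\ref{extra}), each of the two squares contributes at least $n_i/\Lambda$, where $\Lambda=C^K$. Put $\ell=\log(8\Lambda)$. The function $t\mapsto\max_i(\log n_i+it)$ has at most $K$ breakpoints. So $[-(K+1)(2\ell+1),0]$ contains a unit interval at distance at least $\ell$ from all of them.

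Let $k$ be the maximizing index on this interval. For $\log u$ in it, $n_iu^i\le e^{-\ell|i-k|}n_ku^k$, and so $\sum_{i\ne k}n_iu^i\le n_ku^k/(2\Lambda)$. Use $A_+$ if $k$ is odd and $A_-$ if $k$ is even. The integral of the above sum over that square is at least
\[
n_ku^k/(2\Lambda)\ge u^K\max_in_i/(2\Lambda).
\]
Here $u\ge e^{-CK^2}$, and $\|H\|_2\le(CK)^{CK}\max_in_i$ by (\ref{extra}). Integrating over $u$ finishes the proof.
\end{proof}

The next lemma turns this inequality into a response distribution. Let $\Pi$ be the orthogonal projection of $L^2(W)$ on the mean-zero polynomials of degree at most $K$. Write $\zeta$ for one value $\zeta(s_j)$.

\begin{lemma}\label{lem3}
There is a conditional density $p(t\mid w)$ for $Y$ given $W=w$, smooth in $t$ and bounded by $C$, with marginal $p_0(t)=\E p(t\mid W)$, such that:
\begin{enumerate}[(a)]
\item $\P\{Y+\zeta\le f(w)\mid W=w\}=\tau$ for every $w$;
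\item the conditional density of $Y+\zeta-f(w)$ is at least $\exp(-CK^d)$ on $[-1,1]$;
\item $\Pi p(t\mid\cdot)=0$ for every $t$;
\item $\E\int p(t\mid W)^2/p_0(t)\,dt\le\exp(CK^d)$ and $\E|Y|\le e^{CK}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: duality.} The set $\{\Pi(\sigma h):0\le h\le I_S\}$ is compact and convex, with support function $H\mapsto\E\{(\sigma H)_+I_S\}$. By Lemma \ref{lem2}, it contains the ball of radius $\kappa$ in the range of $\Pi$. Thus every $Q$ in this range satisfies
\begin{equation}\label{dual}
Q=\Pi(\sigma h)\quad\text{for some }h\text{ with }0\le h\le\kappa^{-1}\|Q\|_2I_S .
\end{equation}

\emph{Step 2: canceling moments inside $\Omega$.} Hypercontractivity gives $\|H\|_4\le3^{K/2}\|H\|_2$ (O'Donnell, 2014), and then H\"older's inequality gives $\|H\|_1\ge3^{-K}\|H\|_2$. For $H$ of mean zero, it follows that $\E(H_+I_\Omega)\ge3^{-K}\|H\|_2/4$.

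Let $(H_l)$ be an orthonormal basis of the range of $\Pi$. Arguing as in Step 1, we find $0\le c_l^\pm\le4\cdot3^KI_\Omega$ with $\Pi c_l^\pm=\mp H_l$. Define
\[
\cC h=\sum_l\big[\E\{h(H_l)_+\}c_l^++\E\{h(H_l)_-\}c_l^-\big].
\]
This operator is linear. For $h\ge0$, and with $A=4\cdot3^K(K+1)^3$,
\[
\Pi(h+\cC h)=0,\qquad0\le\cC h\le A\|h\|_2I_\Omega .
\]

\emph{Step 3: mass near the quantile.} Put $\eta=\min(\tau,1-\tau)\kappa/(40A^2)\ge\exp(-CK^d)$. Take $B=[-R,R]^3$ with $2L\le R\le CK^2$ and $\P(W\notin B)\le\eta^2$. Let $\lambda=\eta$ on $B$ and $\lambda=1$ elsewhere, so that $\|\lambda\|_2\le2\eta$. Let $g$ be the $t(3)$ density, shifted so that a draw from $g$ plus $\zeta$ has $\tau$th quantile zero. The shift is at most $C$. Define
\[
k(t\mid\cdot)=\lambda\,g(t-f)+\cC\{\lambda\,g(t-f)\},
\]
\[
k_1(w)=\int k(t\mid w)\,dt,\qquad k_2(w)=\int k(t\mid w)\,\P\{t+\zeta\le f(w)\}\,dt .
\]
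Then $\Pi k(t\mid\cdot)=0$, $k_1=\lambda+\cC\lambda$ and $\Pi k_1=0$. Outside $B$ we have $k_1=1$ and $k_2=\tau$. On $B$ we have $0\le k_2\le k_1\le3A\eta$. Also $\|k_2\|_2\le4A\eta$.

\emph{Step 4: four further components.} By (\ref{dual}), choose $0\le h\le4A\eta\kappa^{-1}I_S$ with $\Pi(\sigma h)=-\Pi k_2$. Put
\[
h_\pm=hI_{S_\pm},\qquad\pi_\pm=h_\pm+\cC h_\pm,
\]
\[
b_-=\tau-k_2-\sigma h-\pi_-,\qquad b_+=1-k_1-\pi_+-\pi_--b_- .
\]
The projection $\Pi$ annihilates $\pi_\pm$ and $b_\pm$, and all four vanish outside $B$. We have $0\le\pi_\pm\le8A^2\eta/\kappa$. On $B$, the functions $b_-$ and $b_+$ are within $34A^2\eta/\kappa$ of $\tau$ and $1-\tau$, so they are nonnegative.

Let $g_0$ be a smooth density supported on $[-1,1]$, and let $M=2+\sup_B|f|\le e^{CK}$. Set
\begin{align*}
p(t\mid w)=k(t\mid w)&+\pi_+(w)g_0(t-U-2)+\pi_-(w)g_0(t+U+2)\\
&+b_+(w)g_0(t-M)+b_-(w)g_0(t+M).
\end{align*}
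This has total mass one and satisfies (c). It is a mixture of translates of $g$ and $g_0$, hence smooth and bounded by $C$. Since $p(t\mid w)\ge\eta g\{t-f(w)\}$, (b) holds.

To check (a), add $\zeta$ to each component. The $\pi_+$ component then lies in $[U,L]$, and $\pi_+$ is supported on $S_+\cup\Omega$. So its mass below $f(w)$ is $h_+$. Likewise, the mass of the $\pi_-$ component below $f(w)$ is $\pi_--h_-$. The $b_-$ component lies below $f(w)$ and the $b_+$ component above. The total mass below $f(w)$ is
\[
k_2+h_++\pi_--h_-+b_-=\tau .
\]

For (d), note that $g_0\le Cg$, and that $g(t-u)/g(t)$ lies between $c/(1+u^4)$ and $C(1+u^4)$. Hence $p(t\mid w)\le e^{CK}(1+\|w\|^4)g(t)$ and $p_0(t)\ge c\eta U^{-4}g(t)$. These bounds imply (d).
\end{proof}

\noindent\emph{The hard instances.} Let $K=\lfloor c_0\{\log(1/\eps)\}^{1/d}\rfloor$, with $d=2$ for Theorem \ref{th3} and $d=3$ for Theorem \ref{th4}. Choose $c_0\le1$ and $\eps_0$ so small that $K\ge1$ and every factor $\exp(CK^d)$ above is at most $1/\eps$. Note that $K\le\log q$.

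Under $P_V$, draw $Y$ from $p(\cdot\mid V^TX)$. Under $P_0$, draw $Y$ from $p_0$, independently of $X$. In both cases define the curve by (\ref{curve}). Then $P_0$ satisfies $H_0$, and its coefficient is at most $e^{CK}$ by (d). By (a), $P_V$ satisfies (\ref{model}) with $f_j(x)=f(V^TX)$. Here $\|\theta\|\ge1$ and both subgroups have probability at least $e^{-CK}$. With (b), this gives $P_V\in\mathcal A(\eps)$.

We may reveal $(X,Y,\zeta)$ to the analyst. The likelihood ratio of one subject is then $1+\Lambda_V$, where $\Lambda_V=p(Y\mid V^TX)/p_0(Y)-1$. Inner products below are in $L^2(P_0)$. By (d), $\|\Lambda_V\|^2\le1/\eps$. By (c), for fixed $Y$ the Hermite expansion of $\Lambda_V$ has only degrees above $K$.

Put $\rho=\|V^TV'\|_{\rm op}$. The Hermite components of degree $l$ of $\Lambda_V$ and $\Lambda_{V'}$ are paired through $(V^TV')^{\otimes l}$, which has norm $\rho^l$. Therefore
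\begin{equation}\label{corr}
|\langle\Lambda_V,\Lambda_{V'}\rangle|\le\rho^K/\eps .
\end{equation}
For fixed $V$ and uniform $V'$, each entry of $V^TV'$ is distributed as a coordinate of a uniform unit vector. So $\P(\rho>t)\le18e^{-qt^2/18}$, and $\E\rho^l\le(Cl/q)^{l/2}$.

\smallskip\noindent\emph{Part (i).} The averaged likelihood ratio of the sample is $\sum_{\mathcal I}\E_V\prod_{i\in\mathcal I}\Lambda_V^{(i)}$, where $\mathcal I$ runs over subsets of subjects. Its terms are orthogonal. Those with $|\mathcal I|>D$ are orthogonal to any statistic $F$ of order $D$. By the Cauchy--Schwarz inequality and (\ref{corr}),
\[
|\E_V\E_{P_V}F-\E_{P_0}F|^2\le\mathrm{Var}_{P_0}(F)\sum_{l=1}^D(n/\eps)^l(ClK/q)^{lK/2}.
\]
For $l\le q^{1/4}$ and $q\ge q_0$, we have $ClK/q\le q^{-1/2}$. The sum is then at most $\sum_{l\ge1}\delta^l\le2\delta$.

\smallskip\noindent\emph{Part (ii).} Fix a query $\phi$, so that $\|\phi\|\le1$. Suppose that $\mathcal V=\{V:\langle\phi,\Lambda_V\rangle>n^{-1/2}\}$ has probability $a>0$. Splitting (\ref{corr}) at $\rho=q^{-1/4}$ gives
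\[
2\eps^{-1}q^{-K/4}\le n^{-1}\le\|\E(\Lambda_V\mid V\in\mathcal V)\|^2\le\eps^{-1}\big(q^{-K/4}+18e^{-\sqrt q/18}/a\big).
\]
Hence $a\le18q^{K/4}e^{-\sqrt q/18}\le\frac12e^{-\sqrt q/20}$ for $q\ge q_0$. The same bound holds for $-\phi$. When all answers are expectations under $P_0$, the sequence of queries does not depend on $V$. A union bound over this sequence proves (ii).

\smallskip\noindent\emph{Accuracy.} Answer with the expectation under $P_0$ whenever it is admissible. Outside an event of probability $e^{-\sqrt q/40}$, the procedure returns the classifier $h:\R^q\to\{\pm1\}$ that it would return under $P_0$, and this $h$ is independent of $V$. Put $s_v=\mathrm{sign}(v^TX)$. For independent uniform unit vectors $v,v'$, we have $|\langle s_v,s_{v'}\rangle|=(2/\pi)|\arcsin(v^Tv')|\le|v^Tv'|$. Therefore
\[
\E_v\langle h,s_v\rangle^2=\langle h\otimes h,\E_v(s_v\otimes s_v)\rangle\le\{\E\langle s_v,s_{v'}\rangle^2\}^{1/2}\le q^{-1/2}.
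\]
The accuracy of $h$ is $(1+|\langle h,s_{v_1}\rangle|)/2$. So the expected accuracy is at most $1/2+q^{-1/4}/2+e^{-\sqrt q/40}\le1/2+q^{-1/4}$. \qed

\subsection*{A.4 Proof of Theorem \ref{th5}}
Put $k_0=\lceil4a+8\rceil$ and $K=k_0^2$. In this proof, constants may depend on $a$.

\smallskip\noindent\emph{Step 1: a function orthogonal to low degrees.} Let $k/2$ be odd. For $c\in\{0,1\}^k$, put $u=\sum_{l\le k/2}(2c_l-1)$ and $v=\sum_{l>k/2}(2c_l-1)$. Let $\sigma(c)=-1$ if $u>0>v$, and $\sigma(c)=1$ otherwise. We claim that, for some $k>K$, there is a function $\mu$ on $\{0,1\}^k$ with $0<\sigma\mu\le1$ that is orthogonal to all polynomials of degree at most $K$.

The argument is that of Minsky and Papert (1969). If the claim fails, Stiemke's theorem of the alternative gives, for each such $k$, a polynomial $H$ of degree at most $K$ with $\sigma H\ge0$, not identically zero on the cube. Averaging over permutations within each half makes it a nonzero polynomial in $(u,v)$. Rescale $(u,v)$ by $2/k$, normalize the coefficients, and let $k\to\infty$ along a subsequence. The limit $H\ne0$ satisfies $\sigma H\ge0$ on the four open quadrants of $(-1,1)^2$. Write $H=u^i\{H_i(v)+O(u)\}$ with $H_i\ne0$. The region $v>0$ forces $i$ to be even, and the region $v<0$ forces it to be odd. This proves the claim.

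\smallskip\noindent\emph{Step 2: the alternative.} Take a prime $p>2^k$. Factor $l$ has levels $(i_l,o_l)\in\{1,\dots,N\}\times\mathbb F_p$, so $q=kNp$. Put $w_l=z_{i_l}+o_l$. Given the indices, $w$ is uniform on $\mathbb F_p^k$. Any sum of functions of single coordinates $w_l$ is linear in $x$.

Let $c_l=I(w_l=2^{l-1})$, and let $e(w)$ count the $l$ with $w_l\notin\{0,2^{l-1}\}$. The set $\mathcal E=\{e=0\}$ is a copy of $\{0,1\}^k$. The function
\[
f=kv\,I(u-ke\ge0)+(k-e)\,I(u-ke<0)
\]
has the form (\ref{model}). Outside $\mathcal E$ we have $0\le f\le k-1$. On $\mathcal E$ we have $k\le\sigma f\le k^2$.

Let $M(w)=\mu(c)I_{\mathcal E}(w)$. The sum $\sum_lw_l$ is injective on $\mathcal E$. So there is $h:\mathbb F_p\to(0,1]$ with $h(\sum_lw_l)=|\mu(c)|$ on $\mathcal E$. For a small constant $\delta$, draw $y$ uniformly from one of the intervals
\[
[-k^2-1,-k^2],\quad[-1,0],\quad[k-1,k],\quad[k^2,k^2+1],
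\]
with respective probabilities
\begin{equation}\label{four}
\tau-\delta h-\delta M,\quad\delta h,\quad\delta h,\quad1-\tau-\delta h+\delta M,\qquad h=h\big(\textstyle\sum_lw_l\big).
\end{equation}
The cases $M=0$, $M=h$ and $M=-h$ each give $\P(y\le f\mid x)=\tau$.

For fixed indices, any $x^Tb$ is affine in $c$ on $\mathcal E$, so $\sum_{\mathcal E}\mu\,x^Tb=0$. Hence $\sigma\,x^Tb\le0$ at some point of $\mathcal E$. Since $\P(y\le0\mid x)=\tau-\delta M$, we have $|r|\ge\delta|\mu|$ at that point. Thus $\Delta\ge\eps:=\delta p^{-k}\min|\mu|$.

\smallskip\noindent\emph{Step 3: noisy linear forms.} Choose $\nu>0$ so small that $\rho=(1-\nu)^k\ge1-\min h$. Let $\Xi$ be the set of $\chi\in\mathbb F_p^k$ with more than $K$ nonzero entries. For any $\chi\in\Xi$, we can generate a fresh covariate vector and a value $t$ that equals $\chi^Tw$ with probability $\rho$ and is uniform otherwise, as follows.

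An equation whose last two indices coincide, and whose last two coefficients have nonzero sum, has arity $k_0-1$. Every integer above $k_0^2$ is a sum of copies of $k_0$ and $k_0-1$, so the support of $\chi$ splits into blocks of these sizes. For each block, wait for an equation of that arity with the coefficients prescribed by $\chi$. Draw the remaining indices and all offsets $o_l$ uniformly. Add the right sides and $\sum_l\chi_lo_l$, and then add enough noise to reach the probability $\rho$. This uses $O(N)$ equations in expectation.

\smallskip\noindent\emph{Step 4: the reduction.} Generate each subject by one of two rules, each chosen with probability $1/2$.

For the first rule, take $\chi=(1,\dots,1)^T$ and $\tilde h=\{h(t)-(1-\rho)\bar h\}/\rho$, where $\bar h$ is the average of $h$. Then $\tilde h\ge0$ and $\E(\tilde h\mid x)=h(\sum_lw_l)$. Choose among the four intervals with probabilities $(\tau-2\delta\tilde h,\,2\delta\tilde h,\,2\delta\tilde h,\,1-\tau-2\delta\tilde h)$.

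For the second rule, expand $M(w)=\sum_\chi\hat M(\chi)\exp(2\pi\mathrm i\chi^Tw/p)$. By Step 1, $\hat M$ vanishes outside $\Xi$. Draw $\chi$ uniformly from $\Xi$, and put $\tilde M=|\Xi|\rho^{-1}\mathrm{Re}\{\hat M(\chi)\exp(2\pi\mathrm it/p)\}$. Then $\E(\tilde M\mid x)=M(w)$. Use the probabilities $(\tau-2\delta\tilde M,\,0,\,0,\,1-\tau+2\delta\tilde M)$.

For a small constant $\delta$, both rules define probability vectors, and their mixture is (\ref{four}). If the right sides of the equations are uniform instead, then $t$ and $y$ are independent of $x$, so $H_0$ holds. Generating $q^a$ subjects uses $O(N^{a+1})$ equations in expectation. This is within the budget $N^{k_0/4}$ with probability tending to one, and rounding real numbers to $N$ bits has a negligible effect. A test as in the theorem would therefore have advantage at least $1-2\alpha-o(1)$, contradicting Assumption 3. \qed

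\section*{References}
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alekhnovich, M. (2003). More on average case vs approximation complexity. \emph{Proc. FOCS}.

Bangachev, K., Bresler, G., Tiegel, S. and Vaikuntanathan, V. (2024). Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512.

Beigel, R., Reingold, N. and Spielman, D. (1995). PP is closed under intersection. \emph{J. Comput. System Sci.} 50, 191--202.

Brennan, M., Bresler, G., Hopkins, S., Li, J. and Schramm, T. (2021). Statistical query algorithms and low-degree tests are almost equivalent. \emph{Proc. COLT}.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

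Daniely, A. (2016). Complexity theoretic limitations on learning halfspaces. \emph{Proc. STOC}.

Dao, Q., Ishai, Y., Jain, A. and Lin, H. (2023). Multi-party homomorphic secret sharing and sublinear MPC from sparse LPN. \emph{Proc. CRYPTO}.

Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

Diakonikolas, I., Iakovidis, G., Kane, D. M. and Ren, L. (2025a). Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.

Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C. and Zarifis, N. (2022). Learning general halfspaces with general Massart noise under the Gaussian distribution. \emph{Proc. STOC}.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{Proc. FOCS}.

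Diakonikolas, I., Ma, M., Ren, L. and Tzamos, C. (2025b). Learning intersections of two margin halfspaces under factorizable distributions. \emph{Proc. COLT}.

Fan, A., Song, R. and Lu, W. (2017). Change-plane analysis for subgroup detection and sample size calculation. \emph{J. Amer. Statist. Assoc.} 112, 769--778.

Fan, J., Liu, H., Wang, Z. and Yang, Z. (2018). Curse of heterogeneity: computational barriers in sparse mixture models and phase retrieval. arXiv:1808.06996.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM} 64(2).

Guan, X., Li, Y., Liu, X. and You, J. (2025). Change-plane analysis in functional response quantile regression. arXiv:2503.07332.

Huang, Y., Cho, J. and Fong, Y. (2021). Threshold-based subgroup testing in logistic regression models in two-phase sampling designs. \emph{J. R. Stat. Soc. C} 70, 291--311.

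Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. \emph{J. ACM} 45, 983--1006.

Liu, X., Huang, J., Zhou, Y., Zhang, F. and Ren, P. (2024). Efficient subgroup testing in change-plane models. arXiv:2408.00602.

Minsky, M. and Papert, S. (1969). \emph{Perceptrons}. MIT Press.

Newman, D. J. (1964). Rational approximation to $|x|$. \emph{Michigan Math. J.} 11, 11--14.

O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

Seo, M. H. and Linton, O. (2007). A smoothed least squares estimator for threshold regression models. \emph{J. Econometrics} 141, 704--735.

Sherstov, A. A. (2013). The intersection of two halfspaces has high threshold degree. \emph{SIAM J. Comput.} 42, 2329--2374. arXiv:0910.1862.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Zhang, Y., Wang, H. J. and Zhu, Z. (2022). Single-index thresholding in quantile regression. \emph{J. Amer. Statist. Assoc.} 117.

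\end{document}
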